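\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\hs}{\hat{\mathfrak{s}}}
\newcommand{\pb}{p^{\mathrm{base}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Completing the Square: A Short Proof of the Memoryless Fine-tuning Theorem for Flow and Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward fine-tuning asks a flow or diffusion model to sample from an exponential tilt of its original distribution. The main theorem of the Adjoint Matching paper says that if this is done by stochastic optimal control, and the result is to be sampled with arbitrary noise schedules, then training has to use one particular schedule, called memoryless. We prove that this schedule works and that no other does, in each case by completing a square. With the memoryless schedule, It\^o's formula turns the control objective into the squared distance to the score of the tilted distribution. With any other schedule, a Gaussian example misses the tilted mean by an explicit positive amount. The proof needs no Hamilton--Jacobi--Bellman equation, time reversal or change of path measure.
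\end{abstract}

\section{Introduction}

Flow Matching \citep{lipman} and diffusion models \citep{ho,song} turn Gaussian noise into samples by integrating a differential equation. The amount of noise injected along the way can be chosen after training. Given a pre-trained model with sample distribution $\pb$ on $\R^d$ and a reward $r$, reward fine-tuning seeks a model of the same kind for the \emph{tilted distribution}
\begin{equation}\label{eq:tilt}
p^*(x)=\pb(x)\,e^{r(x)}/Z,\qquad Z=\textstyle\int \pb e^{r}.
\end{equation}

\citet{am} pose this task as a stochastic optimal control (SOC) problem. Their Theorem~1 singles out the \emph{memoryless} noise schedule as the one to train with if the result is to produce $p^*$ under every sampling schedule. The claim has two halves: this schedule works, and the others do not. Their proof obtains the first half from Hamilton--Jacobi--Bellman (HJB) equations. The shortest later derivations we know obtain it from Doob's $h$-transform, after identifying the conditional laws of the generative process \citep{mfm,tilting,wtf}. We know of no earlier proof of the second half.

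This paper contributes the following.
\begin{enumerate}[label=(\roman*)]
\item We prove sufficiency by a three-line It\^o computation, \eqref{eq:ito1}--\eqref{eq:ito3}, which rewrites the objective as a score matching loss. It rests on a cancellation known from density estimation \citep{skreta,karczewski}. It uses no result of control theory and nothing about the joint law of the process at two times.
\item We prove necessity by solving a scalar linear ODE. This gives the exact bias \eqref{eq:bias} of every other schedule, for one base model, one reward and one sampler.
\item As a supplement, we show under Lipschitz assumptions that necessity also holds for each fixed base model and bounded nonconstant reward.
\end{enumerate}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} presents the two identities and the theorem. Appendix~\ref{app:proofs} completes the proofs, including the endpoint and integrability checks. Appendix~\ref{app:fixed} contains the supplement, on which nothing else depends.

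\section{Preliminaries on flow and diffusion models}\label{sec:prelim}

Let $\alpha_t,\beta_t$ be continuous on $[0,1]$ and $C^1$ on $(0,1)$, with $\dot\alpha_t>0>\dot\beta_t$, $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. Set
\[
\kappa_t=\dot\alpha_t/\alpha_t,\qquad \eta_t=\beta_t(\kappa_t\beta_t-\dot\beta_t)>0 .
\]
For a distribution $q$ and $t<1$, let $q_t$ be the density of the reference flow $\bar X_t=\beta_t\bar X_0+\alpha_t\bar X_1$, where $\bar X_0\sim\N(0,I)$ and $\bar X_1\sim q$ are independent. This density is positive and smooth in $x$. The variable $\bar X_t/\alpha_t$ is $\bar X_1$ plus Gaussian noise of variance $(\beta_t/\alpha_t)^2$, and this variance has derivative $-2\eta_t/\alpha_t^2$. In the original coordinates, the heat equation therefore reads
\begin{equation}\label{eq:heat}
\partial_t q_t=-\nabla\cdot(\kappa_t x\,q_t)-\eta_t\Delta q_t .
\end{equation}

A \emph{model} is a vector field $\hs(x,t)$. Flow Matching stores it as the velocity $\hat v=\kappa_tx+\eta_t\hs$, and diffusion models store it as the noise predictor $\hat\epsilon=-\beta_t\hs$. A \emph{noise schedule} is a measurable, locally bounded function $\sigma:(0,1)\to[0,\infty)$. Together they define the generative process
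\begin{equation}\label{eq:gen}
\dd X_t=\Big(\kappa_tX_t+\big(\tfrac{\sigma(t)^2}{2}+\eta_t\big)\hs(X_t,t)\Big)\dd t+\sigma(t)\,\dd B_t .
\end{equation}
This is the family (10)--(11) of \citet{am}. The \emph{memoryless schedule} is $\sigma(t)=\sqrt{2\eta_t}$. Since $\eta_t$ is not integrable at $t=0$, the initial condition has to be read as a limit.

\begin{definition}[Generated distribution]
The model $\hs$ generates $q$ with schedule $\sigma$ if, when \eqref{eq:gen} is started from $X_\varepsilon\sim\N(0,I)$, the law of $X_{1-\varepsilon}$ converges weakly to $q$ as $\varepsilon\to0$.
\end{definition}

The freedom to choose $\sigma$ after training comes from the following standard fact \citep{song,albergo}, which the earlier proofs also use. We check it in Appendix~\ref{app:marginals}.

\begin{lemma}[Exact scores work with every schedule]\label{lem:marginals}
Let $q$ have a finite first moment, let $\hs=\nabla\log q_t$, and let $\sigma$ be any noise schedule. The solution of \eqref{eq:gen} with $X_\varepsilon\sim q_\varepsilon$ exists on $[\varepsilon,1)$ and has marginals $q_t$. Moreover, $\hs$ generates $q$ with schedule $\sigma$.
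\end{lemma}

We write $\s=\nabla\log\pb_t$ and $\s^*=\nabla\log p^*_t$. As in \citet{am}, the base model is the exact score $\s$. Their regularity assumptions are implicit. Ours are that $r$ is continuous, $Z<\infty$, $\E_{p^*}|r|<\infty$, both $\pb$ and $p^*$ have finite first moments, and $\pb$ is a positive continuous density.\footnote{The original proof uses $-\log\pb$ as boundary data for an HJB equation. The condition on the density is removed at the end of Appendix~\ref{app:square}.}

\section{Fine-tuning as score matching}\label{sec:main}

Section~\ref{sec:soc} states the control problem. Section~\ref{sec:bias} shows what goes wrong with a general training schedule, and Section~\ref{sec:memoryless} solves the memoryless problem and concludes.

\subsection{Preliminaries on the control problem}\label{sec:soc}

A \emph{fine-tuning schedule} is a continuous noise schedule with $\int_{1/2}^1\sigma^2<\infty$, so that the injected noise has a limit at time~$1$. A \emph{control} is a continuous map $u:\R^d\times(0,1)\to\R^d$.\footnote{Continuity of $\sigma$ and $u$ only serves to turn almost-everywhere equalities into equalities. The identities \eqref{eq:bias} and \eqref{eq:square} hold for measurable $\sigma$ and $u$, with the same proofs.} The SOC problem with running cost $f=0$ and terminal cost $g=-r$ is to minimize
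\begin{align}
J(u;x,t)&=\E\Big[\tfrac12\int_t^1\|u(X_\tau,\tau)\|^2\,\dd\tau-r(X_1)\Big],\label{eq:cost}\\
\text{s.t.}\quad \dd X_\tau&=\Big(\kappa_\tau X_\tau+\big(\tfrac{\sigma^2}{2}+\eta_\tau\big)\s+\sigma u\Big)\dd\tau+\sigma\,\dd B_\tau,\qquad X_t=x.\label{eq:controlled}
\end{align}
A control is \emph{admissible} from $(x,t)$ if \eqref{eq:controlled} has a continuous solution on $[t,1]$ for which both terms of \eqref{eq:cost} are integrable. It is \emph{optimal} if, for every $t\in(0,1)$ and almost every $x$, it is admissible and minimizes $J(\cdot\,;x,t)$ among admissible controls; compare \citet[Eqs.~14--15]{am}.

The \emph{fine-tuned model} is the field $\hs$ for which \eqref{eq:gen} coincides with \eqref{eq:controlled}:
\begin{equation}\label{eq:convert}
\hs=\s+\frac{\sigma u}{\sigma^2/2+\eta_t}.
\end{equation}
For the memoryless schedule this is the parameterization $u=\sqrt{2/\eta_t}\,(\hat v-v^{\mathrm{base}})$ of Adjoint Matching. After training, $\hs$ is kept fixed and inserted into \eqref{eq:gen} with a schedule of the user's choice.

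In both arguments below we find a control $u^*$, admissible for every $t$ and almost every $x$, such that all admissible $u$ satisfy
\begin{equation}\label{eq:template}
J(u;x,t)=C(x,t)+\tfrac12\,\E\int_t^1\|u-u^*\|^2(X_\tau,\tau)\,\dd\tau,
\end{equation}
with $C$ independent of $u$. Then $u^*$ is optimal. It is also the only optimal control: for an optimal $u$ the integral vanishes, and continuity at $\tau=t$ gives $u(x,t)=u^*(x,t)$.

\subsection{The bias caused by changing schedules}\label{sec:bias}

The simplest example already rules out all schedules but one.

\begin{proposition}[Exact bias of a fine-tuning schedule]\label{prop:bias}
Let $\pb=\N(0,I)$ and $r(x)=\ip{e}{x}$ with $\|e\|=1$, so that $p^*=\N(e,I)$. Every fine-tuning schedule $\sigma$ has a unique optimal control. When sampled with the memoryless schedule, the resulting model generates $\N\big((1-D)e,I\big)$, where
\begin{equation}\label{eq:bias}
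\boxed{\;D=\int_0^1\Big(\frac{\sigma(t)^2-2\eta_t}{\sigma(t)^2+2\eta_t}\Big)^2\dot w_t\,\dd t\;}\qquad
w_t=\exp\Big(-\int_t^1\frac{\sigma(\tau)^2/2+\eta_\tau}{\alpha_\tau^2+\beta_\tau^2}\,\dd\tau\Big).
\end{equation}
\end{proposition}

The dynamics and the reward are linear, so the optimal control does not depend on $x$ and only shifts the mean. Appendix~\ref{app:bias} computes the shift. Since $\dot w_t>0$, the bias $D$ vanishes exactly when $\sigma^2=2\eta$. For example, training with $\sigma^2=4\eta$ gives the mean $\frac89e$. This schedule meets the criterion of \citet[Proposition~1]{am} for $X_0$ and $X_1$ to be independent, so independence alone is not enough.

\subsection{The memoryless objective is a score matching loss}\label{sec:memoryless}

Now let $\sigma=\sqrt{2\eta_t}$. Then $u=\sqrt{2\eta_t}\,(\hs-\s)$, and the controlled process is $\dd X_t=(\kappa_tX_t+2\eta_t\hs)\,\dd t+\sqrt{2\eta_t}\,\dd B_t$. Take any distribution $q$ and evaluate $q_t$ along this process. The It\^o correction $\eta_t\Delta q_t$ cancels the Laplacian in \eqref{eq:heat}, leaving
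\begin{equation}\label{eq:ito1}
\dd\, q_t(X_t)=\big(2\eta_t\ip{\hs}{\nabla q_t}-d\,\kappa_tq_t\big)\dd t+\sqrt{2\eta_t}\,\ip{\nabla q_t}{\dd B_t}.
\end{equation}
Pass to the logarithm and complete the square:
\begin{equation}\label{eq:ito2}
\dd\log q_t(X_t)=\big(\eta_t\|\hs\|^2-\eta_t\|\hs-\nabla\log q_t\|^2-d\,\kappa_t\big)\dd t+\sqrt{2\eta_t}\,\ip{\nabla\log q_t}{\dd B_t}.
\end{equation}
Subtract the case $q=\pb$ from the case $q=p^*$. With $\varphi_t=\log(Zp^*_t/\pb_t)$ and $u^*=\sqrt{2\eta_t}\,(\s^*-\s)$, this gives
\begin{equation}\label{eq:ito3}
\dd\,\varphi_t(X_t)=\big(\tfrac12\|u\|^2-\tfrac12\|u-u^*\|^2\big)\dd t+\ip{u^*}{\dd B_t}.
\end{equation}
By \eqref{eq:tilt} we have $\varphi_1=r$. Integrating \eqref{eq:ito3} and taking expectations, as justified in Appendix~\ref{app:square}, solves the control problem.

\begin{proposition}[Score matching identity]\label{prop:square}
Let $\sigma=\sqrt{2\eta_t}$. Every control admissible from $(x,t)$ satisfies
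\begin{equation}\label{eq:square}
\boxed{\;J(u;x,t)=-\varphi_t(x)+\E\int_t^1\eta_\tau\,\|\hs-\s^*\|^2(X_\tau,\tau)\,\dd\tau\;}
\end{equation}
The unique optimal control is $u^*$, and its fine-tuned model is $\s^*$.
\end{proposition}

The two propositions give Theorem~1 of \citet{am} in both directions.

\begin{theorem}[The memoryless schedule is sufficient and necessary]\label{thm:main}
Fix $d$ and $(\alpha_t,\beta_t)$. For a fine-tuning schedule $\sigma$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every base model and reward, the problem \eqref{eq:cost}--\eqref{eq:controlled} has an optimal control whose fine-tuned model generates $p^*$ with every noise schedule.
\item $\sigma(t)=\sqrt{2\eta_t}$ for all $t\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (b), the fine-tuned model is $\s^*$ by Proposition~\ref{prop:square}, and Lemma~\ref{lem:marginals} gives (a). Under (a), the bias $D$ in Proposition~\ref{prop:bias} is zero, which gives (b).
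\end{proof}

The sampling schedule in (a) may be zero, so the Flow Matching ODE and deterministic DDIM are included. They need no separate calculation, because $\hat v$ and $\hat\epsilon$ are reparameterizations of $\hs$.

\section{Related work}

\paragraph{The original proof.} \citet[Appendix~D.2]{am} apply the Hopf--Cole transformation to two Fokker--Planck equations and subtract the resulting HJB equations. They recognize the difference as the HJB equation of the memoryless problem, identify its solution with the value function, and invoke the formula for the optimal control. Their solution is $-\varphi$ up to a constant, so the choice of $\varphi$ is theirs. In \eqref{eq:ito3} the cost of every control is computed directly, which removes the nonlinear equations and the appeal to HJB theory. Their argument does not examine other training schedules.

\paragraph{Derivations by Doob's $h$-transform.} A second route uses $h_t(x)=\E[e^{r(X_1)}\mid X_t=x]$ \citep{daipra,deft}; see \citet[Section~3.1]{mfm} and \citet[Section~2.2]{wtf}. It has two inputs besides Lemma~\ref{lem:marginals}. One is that $(X_t,X_1)$ has the same law under the memoryless process as under the reference flow, which is a time-reversal statement \citep[Theorem~13]{tilting}. The other is the theorem that the $h$-transform solves the control problem. Bayes' rule then gives $h_t=e^{\varphi_t}$. Equations \eqref{eq:ito1}--\eqref{eq:ito3} replace all three steps.

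\paragraph{It\^o's formula for log-densities.} Equation \eqref{eq:ito2} is the It\^o density estimator of \citet[Theorem~1]{skreta}, found concurrently by \citet{karczewski}. The latter also observe that the Laplacian cancels for only one noise level. Both use the formula to track likelihoods during sampling. Completing a square to certify a control is the classical verification technique \citep{fleming}. Our sufficiency proof consists in putting these two ideas together.

\paragraph{Other noise schedules.} \citet{uehara} and \citet{am} identify the bias caused by dependence between $X_0$ and $X_1$, and \citet{tilting} study it for Gaussian targets with quadratic rewards. The bias \eqref{eq:bias} persists without such dependence, because the family \eqref{eq:gen} ties the velocity to the score. The integrating factor for Gaussian base models in Appendix~\ref{app:bias} also appears in \citet{unified}. The fact that $\sigma^2=2\eta$ minimizes $(\sigma^2/2+\eta)^2/\sigma^2$, which underlies \eqref{eq:bias} and Appendix~\ref{app:fixed}, was used by \citet{sit} to choose a sampling schedule.

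\section{Conclusion}

The memoryless schedule is the one whose It\^o correction cancels the diffusion term of the reference flow. This cancellation makes the fine-tuning objective a score matching loss for the tilted distribution, and an exact score can be sampled with any schedule. Every other training schedule fails already for a Gaussian base model with a linear reward.

\appendix

\section{Proofs of Sections~\ref{sec:prelim} and~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:marginals}: exact scores work with every schedule}\label{app:marginals}

We use the usual link between Fokker--Planck equations and SDEs, in the form of \citet[Theorem~2.5]{trevisan}. Let $(\nu_t)$ be a weakly continuous family of probability measures on a compact time interval. Suppose it solves $\partial_t\nu_t=-\nabla\cdot(b\nu_t)+\frac{\sigma^2}{2}\Delta\nu_t$ in distributions, with Borel coefficients and $\iint(\|b\|+\sigma^2)\,\dd\nu_t\,\dd t<\infty$. Then $\dd X_t=b\,\dd t+\sigma\,\dd B_t$ has a weak solution with marginals $\nu_t$.

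Since $q_t\hs=\nabla q_t$, equation \eqref{eq:heat} says that $q_t$ solves the Fokker--Planck equation of \eqref{eq:gen}. The integrability condition holds on compact subintervals of $(0,1)$, because $q$ has a first moment and $\int\|\nabla q_t\|\le\sqrt d/\beta_t$. The drift is locally Lipschitz in $x$, so the solution is unique. This proves the first claim.

Now start from $\N(0,I)$ instead. There is still no explosion, since $q_\varepsilon>0$. The law of $X_{1-\varepsilon}$ differs from $q_{1-\varepsilon}$ in total variation by at most the distance between $\N(0,I)$ and $q_\varepsilon$. That distance tends to zero by Scheff\'e's lemma, and $q_{1-\varepsilon}\to q$ weakly. \qed

\subsection{Proof of Proposition~\ref{prop:bias}: the exact bias}\label{app:bias}

Put $\gamma=\alpha^2+\beta^2$ and $c=\sigma^2/2+\eta$. Then $\s=-x/\gamma$, $\dot w=cw/\gamma$ and $\dot\gamma=2\kappa\gamma-2\eta$. Also $w_1=1$. Since $c/\gamma\ge\eta/\gamma=\frac{\dd}{\dd t}\log(\alpha/\sqrt\gamma)$, we have $w\le\alpha/\sqrt\gamma$, so $w_0=0$.

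\paragraph{Training.} The base drift is $(\kappa-c/\gamma)x$, with integrating factor $a=w/\alpha$. Thus \eqref{eq:controlled} reads $\dd(aX)=a\sigma(u\,\dd\tau+\dd B)$, and $a_1=1$ gives
\[
J(u;x,t)=-a_t\ip{e}{x}+\E\int_t^1\big(\tfrac12\|u\|^2-a\sigma\ip{e}{u}\big)\dd\tau .
\]
Completing the square gives \eqref{eq:template} with $u^*=a\sigma e$. This control is admissible, because it is deterministic and square integrable on $[t,1]$, and $X_1$ is then Gaussian. By \eqref{eq:convert}, the fine-tuned model is $\hs=\s+(\sigma^2a/c)\,e$.

\paragraph{Sampling.} With the memoryless schedule, the process \eqref{eq:gen} for $\hs$ is the process for $\s$ plus a deterministic shift $m_te$, where $m_\varepsilon=0$ and $\dot m=(\kappa-2\eta/\gamma)m+2\eta\sigma^2a/c$. The integrating factor is now $\alpha/\gamma$, so
\[
\frac{\dd}{\dd t}\Big(\frac{\alpha m}{\gamma}\Big)=\frac{2\eta\sigma^2w}{\gamma c}=\frac{2\eta\sigma^2}{c^2}\,\dot w=\Big[1-\Big(\frac{\sigma^2-2\eta}{\sigma^2+2\eta}\Big)^2\Big]\dot w .
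\]
Integrating gives $m_{1-\varepsilon}\to1-D$ as $\varepsilon\to0$. By Lemma~\ref{lem:marginals}, $\s$ generates $\N(0,I)$, so $\hs$ generates $\N((1-D)e,I)$. \qed

\subsection{Proof of Proposition~\ref{prop:square}: the score matching identity}\label{app:square}

Equation \eqref{eq:ito3} holds on $[t,1)$. It remains to reach time~$1$, take expectations, and check that $u^*$ is admissible.

\paragraph{The endpoint.} If $q$ is a continuous density, then $q_\tau(x)\to q(y)$ as $(x,\tau)\to(y,1)$. Indeed, the Gaussian kernel concentrates at $y$ and tends to zero uniformly outside each neighborhood of $y$. Hence $\varphi_\tau(X_\tau)\to r(X_1)$ along every path that is continuous on $[t,1]$.

For $u=u^*$ and $X_t\sim p^*_t$, Lemma~\ref{lem:marginals} gives $X_\tau\sim p_\tau^*$. The expected norm of the drift is then $O(\kappa+\eta/\beta)$. The functions $\kappa$ and $\eta\le\eta/\beta=\kappa\beta-\dot\beta$ are integrable on $[t,1]$, so $X_1=\lim_{\tau\to1}X_\tau$ exists and has law $p^*$. Since $p^*_t>0$, it follows that for almost every starting point $x$ the limit exists and $r(X_1)$ is integrable.

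\paragraph{The expectation.} Let $u$ be admissible from $(x,t)$, or let $u=u^*$ with $x$ as above. Write
\[
M_\tau=\int_t^\tau\ip{u^*}{\dd B},\qquad A_\tau=\int_t^\tau\|u^*\|^2,\qquad \Phi_\tau=\varphi_\tau(X_\tau)-\varphi_t(x),
\]
so that \eqref{eq:ito3} reads $\Phi=\int\ip{u}{u^*}-A/2+M$. In the first case, $\ip{u}{u^*}\le\|u\|^2+\|u^*\|^2/4$ gives $A/4\le\int\|u\|^2-\Phi+M$. In the second case, $A/2=\Phi-M$. In both cases $A_\tau/4\le G_\tau\pm M_\tau$, where $G_\tau$ converges almost surely to an integrable variable $G_1$. The inequality $z\le4e^{z/4}$ then gives
\[
A_\tau/8\le G_\tau+4\exp\big(\pm M_\tau/4-A_\tau/32\big).
\]
The exponential is a positive local martingale started at $1$, so Fatou's lemma gives $\E A_1\le8\,\E G_1+32<\infty$. Thus $u^*$ is admissible, and $M$ is an $L^2$-bounded martingale with $\E M_1=0$. Taking expectations in \eqref{eq:ito3} over $[t,1]$ gives \eqref{eq:template} with $C=-\varphi_t(x)$. This is \eqref{eq:square}, because $u-u^*=\sqrt{2\eta}\,(\hs-\s^*)$. \qed

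\paragraph{Remark on singular base distributions.} The density assumption was used only to show $\varphi_\tau(X_\tau)\to r(X_1)$. For an arbitrary base distribution, $e^{\varphi_\tau(x)}$ is the average of $e^{r(z)}$ with weights $e^{-\|x-\alpha_\tau z\|^2/2\beta_\tau^2}\,\pb(\dd z)$. Let $(x,\tau)\to(y,1)$ with $y$ in the support of $\pb$, and fix $\delta>0$. The kernel on $\|z-y\|>2\delta$ becomes uniformly negligible relative to the kernel on $\|z-y\|<\delta$, a set of positive mass. Hence $\varphi_\tau(x)\to r(y)$. From almost every $x$, the uncontrolled process ends in the support, by the endpoint argument above. So does every admissibly controlled process, since Girsanov's theorem makes its law absolutely continuous with respect to the uncontrolled one. With this one extra tool, Theorem~\ref{thm:main} holds without the density assumption.

\section{Necessity for a fixed base model and reward}\label{app:fixed}

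Theorem~\ref{thm:main} concerns a schedule that must serve all base models and rewards. A constant reward is served by any schedule. Among regular problems with bounded rewards, there is no other exception.

\begin{proposition}[Necessity for each instance]
Let $r$ be bounded and nonconstant. Let $\sigma$ be a fine-tuning schedule that has an optimal control, with fine-tuned model $\hs$. Assume that $\s$ and $\hs$ are Lipschitz in $x$ and bounded at $x=0$, uniformly on $[t,1)$ for each $t>0$. If $\hs$ generates $p^*$ with every noise schedule, then $\sigma=\sqrt{2\eta}$.
\end{proposition}

\begin{proof}
\emph{The marginals are $p_t^*$.} Let $T_t$ be the flow map of $\dot x=\kappa x+\eta\hs$ from time $t$ to time~$1$. It is a homeomorphism, and it tends to the identity locally uniformly as $t\to1$. Let $\mu_t$ be the image of $p^*$ under $T_t^{-1}$. Sample with a constant schedule $\theta\in\{0,1\}$ up to time $t$ and with zero noise afterwards. The output tends to $p^*$ in law, so the law of $X_t$ tends to $\mu_t$. Passing to the limit in the weak Fokker--Planck equation gives, for both values of $\theta$,
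\[
\partial_t\mu=-\nabla\cdot(\kappa x\mu)-\eta\Delta\mu+\big(\tfrac{\theta^2}{2}+\eta\big)\big(\Delta\mu-\nabla\cdot(\hs\mu)\big).
\]
Hence the last bracket vanishes, and $\mu$ solves \eqref{eq:heat} with $\mu_1=p^*$. A probability solution of the heat equation is determined by its initial datum, as the Fourier transform shows. Therefore $\mu_t=p^*_t$, and
\begin{equation}\label{eq:divfree}
\nabla\cdot\big(p^*_t(\hs-\s^*)\big)=0 .
\end{equation}
By the proof of Lemma~\ref{lem:marginals}, the optimally controlled process started from $p^*_t$ has marginals $p^*_\tau$.

\emph{The model $\s^*$ costs no more than $\hs$.} Let $I_t(q)=\E_{q_t}\|\nabla\log q_t-\s\|^2$. The number $I_t(p^*)$ is positive because Gaussian smoothing is injective. It is finite because $\varphi_t$ is bounded and $\pb_t$, $p_t^*$ have Fisher information at most $d/\beta_t^2$. We claim that
\[
\E_{p^*_t}\|\hs-\s\|^2\ge I_t(p^*).
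\]
If the left side is finite, test \eqref{eq:divfree} against $\varphi_t$ times a cutoff at radius $R\to\infty$. This shows that $\hs-\s^*$ is orthogonal to $\nabla\varphi_t=\s^*-\s$ in $L^2(p^*_t)$, which proves the claim. In particular $\sigma(t)>0$, by \eqref{eq:convert}, and
\[
\tfrac12\|u\|^2=(\eta+\omega)\|\hs-\s\|^2,\qquad \omega=\frac{(\sigma^2-2\eta)^2}{8\sigma^2}.
\]
Define $F_t(q)=\int_t^1(\eta+\omega)I_\tau(q)\,\dd\tau-\E_q r$, and let $V_t(x)$ be the optimal cost. We have shown that $F_t(p^*)\le\int V_t\,p^*_t$. The zero control is admissible, so $|V_t|\le\sup|r|$.

\emph{Mixing in the base distribution lowers the cost unless $\omega=0$.} Let $q=(1-\lambda)p^*+\lambda\pb$ with $0<\lambda<1$. Convexity of $I_t$ gives $I_t(q)\le(1-\lambda)I_t(p^*)$. By Lemma~\ref{lem:marginals}, the control $u$ with model $\nabla\log q_\tau$, started from $q_t$, therefore has $\E\int_t^1\|u\|^2<\infty$. Since $\s$ grows at most linearly, the drift is integrable up to time~$1$. This control is thus admissible from almost every $x$, and $F_t(q)\ge\int V_t\,q_t$. As $t\to0$ we have $\|q_t-p^*_t\|_{L^1}\to0$, so $F_0(p^*)\le F_0(q)<\infty$.

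Apply \eqref{eq:square} to the bounded reward $\log(q/\pb)$ and its optimal control, integrate against $q_t$, and let $t\to0$. This gives de~Bruijn's identity $\int_0^1\eta_tI_t(q)\,\dd t=\KL(q\,\|\,\pb)$. Hence
\[
F_0(q)=\KL(q\,\|\,p^*)-\log Z+W(q),\qquad W(q)=\int_0^1\omega_tI_t(q)\,\dd t,
\]
and the same holds with $p^*$ in place of $q$. It follows that
\[
\lambda W(p^*)\le W(p^*)-W(q)\le\KL(q\,\|\,p^*)\le\lambda^2\int\frac{(\pb-p^*)^2}{p^*}.
\]
The last integral is finite because $r$ is bounded. Letting $\lambda\to0$ gives $W(p^*)=0$, so $\omega\equiv0$.
\end{proof}

\end{document}
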